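\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem*{Thm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\title[Asymptotic coherence of Christoffel deformations]{Asymptotic coherence of Christoffel deformations of the $z$-measures and renormalization of their parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We multiply a non-degenerate $z$-measure on partitions of $n$, with Jack parameter $\theta>0$, by real powers of the modulus of its characteristic polynomial, taken at points outside the closure of the set of contents. These Christoffel deformations are in general not coherent. We prove that their projections to any fixed level converge, as $n\to\infty$, to a $z$-measure with new parameters $(w,w')$. For a deformation of total order $s$, one has $w+w'=z+z'+2s$. If $\theta$ is irrational, both parameters are shifted by $s$. If $\theta=p/q$ in lowest terms, they move instead along a level curve of $\sin(\pi qz)\sin(\pi qz')$. The corresponding moments of the characteristic polynomial equal $n^{(ww'-zz')/\theta}$ up to a slowly varying factor, which converges when $\theta$ is rational. These results follow from a universality theorem for all positive continuous weights $c^2+\sigma c+O(1)$ on the contents, outside one boundary case in which $w=w'=0$. For $\theta=1$, the local limit is the Gamma process with parameters $(w,w')$ multiplied by an explicit density.
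\end{abstract}
\maketitle

\noindent Keywords: $z$-measures, Christoffel deformations, coherent systems, Jack parameter, characteristic polynomials, Gamma process

\section{Introduction}

\subsection{Random partitions and coherent systems}
We identify partitions with Young diagrams, and write $\Y_n$ for the set of diagrams with $n$ boxes. A Jack parameter $\theta>0$ is fixed throughout. The \emph{content} of the box $b=(i,j)$, in row $i$ and column $j$, is
\[
c(b)=(j-1)-\theta(i-1).
\]
The closure $\GG$ of the set of contents is a subgroup of $\R$. It equals $\R$ if $\theta$ is irrational, and $\frac1q\Z$ if $\theta=p/q$. Such a fraction is always taken in lowest terms.

The $z$-measures (\cite{kov} for $\theta=1$, \cite{kerov} and \cite{boscaling} in general) are the probability measures
\[
M^{(n)}_{z,z'}(\lambda)\ \propto\ W(\lambda)\prod_{b\in\lambda}(c(b)+z)(c(b)+z'),\qquad \lambda\in\Y_n,
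\]
where $W$ is the Jack analogue (\ref{defW}) of $(\dim\lambda/|\lambda|!)^2$. We call the unordered pair $(z,z')$ \emph{non-degenerate} if $(c+z)(c+z')>0$ for all $c\in\GG$. The Young graph with Jack multiplicities carries Markov kernels $\Lambda(\lambda,\mu)$ from $\Y_n$ to $\Y_m$, $m\le n$, which remove boxes one at a time. The $z$-measures are \emph{coherent}: $M^{(n)}_{z,z'}\Lambda=M^{(m)}_{z,z'}$. For $\theta=1$, coherent systems correspond to characters of the infinite symmetric group.

\subsection{Christoffel deformations of real order}
For $u\in\C\setminus\GG$, define the characteristic polynomial of $\lambda$, normalized by that of the empty diagram, as
\begin{equation}\label{defPhi}
\Phi_\lambda(u)=\prod_{i\ge1}\frac{\lambda_i-\theta(i-1)-u}{-\theta(i-1)-u}=\prod_{b\in\lambda}\frac{c(b)+1-u}{c(b)-u}.
\end{equation}
Given $u_1,\dots,u_k\in\C\setminus\GG$ and $s_1,\dots,s_k\in\R$, we consider the probability measures
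\begin{equation}\label{defdef}
\widetilde M^{(n)}(\lambda)\ \propto\ \prod_{l=1}^k|\Phi_\lambda(u_l)|^{2s_l}\,M^{(n)}_{z,z'}(\lambda),
\end{equation}
and call $s=s_1+\dots+s_k$ their \emph{total order}. Christoffel deformations of the $z$-measures were introduced by Lazag \cite{lazag}, for $\theta=1$ and $s_l=1$. The formula in \cite{lazag} is a product over the non-zero rows, with shifted points and without denominators. We keep the denominators because, for $\theta=1$ and $z=N$, they make (\ref{defdef}) correspond exactly to the multiplication of the Meixner weight, which is the model followed in \cite{lazag}.

\subsection{Background and motivations: coherence, characteristic polynomials and Palm measures}
Lazag leaves open whether the deformed measures are coherent. In general they are not (Remark \ref{remcoh}), as one expects from Rozhkovskaya's classification of multiplicative coherent systems \cite{rozhkovskaya}. We therefore ask a different question: \emph{if the deformation is made on a very high level and then projected down, which coherent system appears?}

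One case suggests an answer. For $\theta=1$, the $z$-measures converge locally to the Gamma process \cite{bogamma}. Bufetov and Olshanski \cite{bufetovolshanski} proved that its one-point reduced Palm measures are absolutely continuous with respect to the Gamma process with parameters $(z+1,z'+1)$. One may thus expect a deformation of order $s$ to produce the parameters $(z+s,z'+s)$. This turns out to be correct for irrational $\theta$. For rational $\theta$, including $\theta=1$, it is false for generic $s$.

The normalizing constant in (\ref{defdef}) is a moment of the characteristic polynomial. Averages of products of characteristic polynomials are given by determinants when $\theta=1$ \cite{giambelli}. For the boundary $z$-measures with general $\theta$, they are multivariate hypergeometric functions \cite{boscaling}. These formulas concern integer powers, and we do not know of earlier asymptotics for real powers. Universality for Jack-deformed diagrams has been studied in regimes with a deterministic limit shape, see \cite{cdm}. In our setting the longest rows and columns have lengths of order $n$ and remain random.

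For $\theta=1$, two ingredients of our answer are already in the literature. The quantities $z+z'$ and $\sin(\pi z)\sin(\pi z')$ govern the weights of large Frobenius coordinates in \cite{bodist}. Moreover, Olshanski \cite{olshanski} proved the convergence of a class of multiplicative averages in the Gamma limit, by estimating correlation kernels. We use his theorem only in subsection \ref{secgamma}. Elsewhere we treat all $\theta>0$ and use no correlation functions.

\subsection{Main results}
The following theorem answers our question; see Theorem \ref{thmchristoffel} for the precise statement.

\begin{Thm}
Let $(z,z')$ be non-degenerate and let $u_1,\dots,u_k\notin\GG$. As $n\to\infty$, the projection of $\widetilde M^{(n)}$ to $\Y_m$ converges to $M^{(m)}_{w,w'}$. If $\theta$ is irrational, then $(w,w')=(z+s,z'+s)$. If $\theta=p/q$, then $(w,w')$ is the non-degenerate pair such that
\begin{equation}\label{flow}
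w+w'=z+z'+2s,\qquad \sin(\pi qw)\sin(\pi qw')=\sin(\pi qz)\sin(\pi qz').
\end{equation}
The normalizing moment in (\ref{defdef}) is $n^{(ww'-zz')/\theta}$ times a slowly varying factor, which has a finite positive limit if $\theta$ is rational.
\end{Thm}

For instance, if $\theta=1$, $z=z'=1/2$ and $u\notin\Z$, then for every real $s$
\begin{equation}\label{example}
\sum_{\lambda\in\Y_n}|\Phi_\lambda(u)|^{2s}M^{(n)}_{z,z'}(\lambda)\sim C(s,u)\,n^{\,s^2+s+\pi^{-2}\operatorname{arsinh}^2(\sin\pi s)}.
\end{equation}
In contrast with the usual Fisher--Hartwig exponents, this exponent is not a polynomial in $s$. Its last term vanishes at all integer orders.

The special form of the deformation plays no role in the proof. The $z$-measures attract a whole class of multiplicative measures; see Theorem \ref{thmuniv}.

\begin{Thm}
Replace $(c+z)(c+z')$ by any positive continuous function $r(c)=c^2+\sigma c+O(1)$ on $\GG$. The projections of the resulting measures converge to $M^{(m)}_{w,w'}$, where $w+w'=\sigma$ and
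\[
\int_\GG\log\frac{(c+w)(c+w')}{r(c)}\,dc=0.
\]
If no non-degenerate pair solves these equations, which can happen only for irrational $\theta$, the same convergence holds with $w=w'=\sigma/2$, provided that $\sigma\ne0$.
\end{Thm}

For $\theta=1$, the same parameters govern the local picture; see Theorem \ref{thmgamma}. The chain $(z+k,z'+k)$ of \cite{bufetovolshanski} thus lies on the continuous curve (\ref{flow}).

\begin{Thm}
Let $\theta=1$, let $(z,z')$ be non-degenerate and let $u_1,\dots,u_k\notin\Z$. The point processes defined by $\widetilde M^{(n)}$ converge to the Gamma process with parameters $(w,w')$, multiplied by an explicit positive multiplicative functional.
\end{Thm}

We do not treat degenerate parameters $(z,z')$ or points $u_l\in\GG$. For irrational $\theta$, we make no claim that the slowly varying factor converges.

\subsection{Organization of the paper}
Section \ref{sec2} recalls facts on the Jack graph, defines the renormalized parameters and proves two monotonicity properties.

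Section \ref{sec3} realizes the $z$-measures through a growth process. We show that the boundary of the diagram has few steps near content zero, and that this part of the boundary forgets the initial condition.

Section \ref{sec4} proves the universality theorem. A general weight is squeezed between two weights covered by section \ref{sec3}, and a Tauberian argument passes to diagrams of fixed size.

Section \ref{sec5} contains the applications to Christoffel deformations and to the Gamma process.

\section{Multiplicative measures on the Jack graph}\label{sec2}

\subsection{Notation}
Let $\lambda'$ be the transposed diagram. For $b=(i,j)\in\lambda$, put $e_\lambda(b)=\lambda_i-j+\theta(\lambda'_j-i)$, and set
\begin{equation}\label{defW}
W(\lambda)=\prod_{b\in\lambda}\frac1{(e_\lambda(b)+1)(e_\lambda(b)+\theta)}.
\end{equation}
For a function $r\ge0$ on $\GG$ and $0<\xi<1$, we write
\[
r[\lambda]=\prod_{b\in\lambda}r(c(b)),\qquad Z_r^{(n)}=\sum_{\lambda\in\Y_n}W(\lambda)r[\lambda],\qquad Z_r(\xi)=\sum_{n\ge0}Z_r^{(n)}\xi^n,
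\]
\[
M_r^{(n)}(\lambda)=\frac{W(\lambda)r[\lambda]}{Z_r^{(n)}},\qquad M_{r,\xi}(\lambda)=\frac{\xi^{|\lambda|}W(\lambda)r[\lambda]}{Z_r(\xi)},
\]
whenever the denominators are finite and positive. The same notation applies when $r$ is a function of the box itself. Expectation under $M_{r,\xi}$ is denoted by $\E_{r,\xi}$. The Haar measure $dc$ on $\GG$ is the Lebesgue measure if $\GG=\R$, and gives mass $1/q$ to each point if $\GG=\frac1q\Z$.

A box $b\notin\lambda$ is \emph{addable} if $\lambda+b:=\lambda\cup\{b\}$ is a diagram. We use the following results of Kerov \cite[Corollary 5.5, Lemma 7.2, Theorem 7.5]{kerov}, whose parameter $\alpha$ is $1/\theta$.

\begin{prop}\label{propkerov}
The identity
\begin{equation}\label{cauchy}
\sum_{b\ \mathrm{addable}}\frac{T_\lambda(b)}{u-c(b)}=\frac1u\prod_{b\in\lambda}\frac{(u-c(b))(u-c(b)-1+\theta)}{(u-c(b)-1)(u-c(b)+\theta)}
\end{equation}
defines positive numbers $T_\lambda(b)$, which satisfy
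\begin{equation}\label{moments}
\sum_bT_\lambda(b)=1,\qquad\sum_bT_\lambda(b)c(b)=0,\qquad\sum_bT_\lambda(b)c(b)^2=\theta|\lambda|.
\end{equation}
The one-step Markov kernel $\Lambda$ of the Jack graph is given by
\begin{equation}\label{updown}
W(\lambda+b)\,\Lambda(\lambda+b,\lambda)=\frac{W(\lambda)\,T_\lambda(b)}{\theta(|\lambda|+1)}.
\end{equation}
\end{prop}

The kernel $\Lambda(\lambda,\mu)$ is obtained by composing these steps, and we set it to zero if $|\lambda|<|\mu|$. For $\rho(c)=(c+z)(c+z')$ and $\tau=zz'/\theta$, equations (\ref{moments}) and (\ref{updown}) give the coherence of the $z$-measures, together with
\begin{equation}\label{Zrho}
Z_\rho^{(n)}=\frac{\tau(\tau+1)\cdots(\tau+n-1)}{n!},\qquad Z_\rho(\xi)=(1-\xi)^{-\tau}.
\end{equation}

The Thoma simplex $\Omega$ is the set of pairs of non-increasing non-negative sequences with total sum at most $1$. It is compact in the product topology. Let $\omega(\lambda)\in\Omega$ be the point formed by the Frobenius coordinates of $\lambda$ divided by $|\lambda|$. The next statement is due to Kerov, Okounkov and Olshanski \cite[Lemmas 5.2 and 5.3, Theorems 6.1 and 7.1]{koo}. Their embedding differs from $\omega$ by $O(1/|\lambda|)$ in each coordinate, which does not affect it.

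\begin{prop}\label{propkoo}
For each diagram $\mu$ there is a function $\mathcal K_\mu\in C(\Omega)$ such that
\[
\lim_{n\to\infty}\max_{\lambda\in\Y_n}|\Lambda(\lambda,\mu)-\mathcal K_\mu(\omega(\lambda))|=0.
\]
These functions span a dense subspace of $C(\Omega)$.
\end{prop}

In particular, the images of the measures $M^{(n)}_{z,z'}$ in $\Omega$ converge. Their limit is the \emph{boundary $z$-measure}.

\subsection{Weights and their renormalized parameters}

\begin{defi}
A \emph{weight} is a continuous function $r:\GG\to(0,\infty)$ such that $r(c)-c^2-\sigma c$ is bounded for some $\sigma\in\R$.
\end{defi}

Given a weight, put
\[
\rho_\kappa(c)=c^2+\sigma c+\kappa,\qquad\kappa_0=\max_{c\in\GG}(-c^2-\sigma c)\ge0.
\]
The non-degenerate pairs with sum $\sigma$ correspond to the polynomials $\rho_\kappa$ with $\kappa>\kappa_0$. Since $r\le\rho_\kappa$ for large $\kappa$, the series $Z_r(\xi)$ converges for $\xi<1$. For $\kappa>\kappa_0$, the integrand of
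\[
I(\kappa)=\int_\GG\log\frac{\rho_\kappa(c)}{r(c)}\,dc
\]
is $O(c^{-2})$. The function $I$ is continuous, strictly increasing, and tends to $+\infty$.

\begin{defi}
The \emph{renormalized parameters} of $r$ are defined by
\[
w+w'=\sigma,\qquad ww'=\inf\{\kappa>\kappa_0:\ I(\kappa)>0\}.
\]
\end{defi}

\begin{prop}\label{propparam}
If $\theta=p/q$, then $I(ww')=0$, and $(w,w')$ is the unique non-degenerate pair with sum $\sigma$ such that
\begin{equation}\label{paramrat}
\sin(\pi qw)\sin(\pi qw')=\pi^2q^2\,r(0)\prod_{c\in\GG,\ c>0}\frac{r(c)r(-c)}{c^4}.
\end{equation}
If $\theta$ is irrational, then $w,w'=\sigma/2\pm\mathrm iy$, where
\begin{equation}\label{paramirr}
y=\max\left(0,\ \frac1{2\pi}\int_0^\infty\log\frac{r(c)r(-c)}{c^4}\,dc\right).
\end{equation}
\end{prop}

\begin{proof}
In the rational case, $\rho_{\kappa_0}$ vanishes at an atom of $dc$, so $I(\kappa)\to-\infty$ as $\kappa\downarrow\kappa_0$. Hence $I$ has exactly one zero. By Euler's product for the sine, the equation $I(ww')=0$ is (\ref{paramrat}).

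In the irrational case, $\kappa_0=\sigma^2/4$. The integral of $\log(\rho_\kappa(c)/(c+\sigma/2)^2)$ over $\R$ is $2\pi\sqrt{\kappa-\kappa_0}$, and that of $\log((c+\sigma/2)^2/c^2)$ over $[-R,R]$ tends to $0$. Therefore
\[
I(\kappa)=2\pi\sqrt{\kappa-\kappa_0}-\int_0^\infty\log\frac{r(c)r(-c)}{c^4}\,dc,
\]
which gives (\ref{paramirr}).
\end{proof}

Thus $ww'>0$, except when $\theta$ is irrational and $\sigma=y=0$.

\subsection{Two monotonicity properties}

\begin{lem}\label{lemattr}
If $\lambda\subset\nu$ and $b$ is addable to both diagrams, then $T_\lambda(b)\le T_\nu(b)$.
\end{lem}

\begin{proof}
It is enough to treat $\nu=\lambda+b'$. The boxes $b$ and $b'$ are distinct and addable to $\lambda$, so $d=c(b)-c(b')$ satisfies $|d|\ge1+\theta$. Taking residues in (\ref{cauchy}), we get
\[
\frac{T_\nu(b)}{T_\lambda(b)}=1+\frac\theta{(d-1)(d+\theta)}>1.\qedhere
\]
\end{proof}

The next lemma rests on the log-supermodularity of $W$, which for $\theta=1$ was observed by Bj\"orner \cite{bjorner}.

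\begin{lem}\label{lemfkg}
Let $0\le r_1\le r_2$ be functions of the box, with $r_2>0$ and $Z_{r_2}(\xi)<\infty$. Then there is a random pair $\lambda\subset\nu$ with respective laws $M_{r_1,\xi}$ and $M_{r_2,\xi}$.
\end{lem}

\begin{proof}
Let $b\ne b'$ be addable to $\lambda$. Exactly one box of $\lambda$ lies in the row of one of them and in the column of the other. The contributions of all other boxes cancel in
\[
\frac{W(\lambda+b+b')\,W(\lambda)}{W(\lambda+b)\,W(\lambda+b')},
\]
which is therefore a product of two factors of the form $\frac{(h+1)(h+\theta)}{h(h+1+\theta)}>1$. By iteration, $W(\lambda\cup\nu)W(\lambda\cap\nu)\ge W(\lambda)W(\nu)$ for all $\lambda,\nu$, and the same inequality holds for $M_{r_2,\xi}$.

The density of $M_{r_1,\xi}$ with respect to $M_{r_2,\xi}$ is decreasing for inclusion. Apply the FKG inequality \cite{fkg} to the diagrams contained in an $N\times N$ square, and let $N\to\infty$. This gives $\E_{r_1,\xi}F\le\E_{r_2,\xi}F$ for all bounded increasing $F$. Strassen's theorem \cite{strassen} provides the coupling.
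\end{proof}

\section{The growth process and its loss of memory}\label{sec3}

In this section, $\rho(c)=(c+w)(c+w')$ for an arbitrary non-degenerate pair, and $\tau=ww'/\theta>0$. Thus $\rho(c)/(1+c^2)$ is bounded above and below on $\GG$. Positive constants $C,\delta$ may change from line to line. They never depend on time or on the diagrams.

\subsection{The growth process}\label{secgrowth}
Let $\lambda(t)$ be the Markov process in which each addable box $b$ is added at rate
\[
\theta^{-1}\rho(c(b))\,T_\lambda(b).
\]
We write $\mathcal L$ for its generator and $\E_\mu$ for the expectation when $\lambda(0)=\mu$. Its jump chain is Kerov's chain \cite[Corollary 7.7]{kerov}; for $\theta=1$, see also \cite{bomarkov}.

By (\ref{moments}), the total rate is $|\lambda|+\tau$. Hence $|\lambda(t)|$ is a linear birth process, independent of the jump chain. Suppose that $\lambda(0)=\varnothing$. Then $|\lambda(t)|$ is negative binomial, and $e^{-t}|\lambda(t)|$ converges in $L^2$ to a Gamma variable $\gamma_\tau$ with shape $\tau$ and mean $\tau$. By (\ref{updown}), the jump chain has marginals $M^{(n)}_{w,w'}$ and backward transitions $\Lambda$. Consequently,
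\begin{equation}\label{law}
\lambda(t)\text{ has law }M_{\rho,\xi},\qquad\xi=1-e^{-t}.
\end{equation}
Given $\lambda(t)$, the probability that the process has visited $\mu$ by time $t$ is $\Lambda(\lambda(t),\mu)$.

From any initial diagram, almost surely \emph{every box is eventually added}. Indeed, an addable box stays addable until it is added, and its rate is positive and non-decreasing by Lemma \ref{lemattr}. The claim follows by induction on $i+j$.

\subsection{A regularity estimate}
The contents of the first boxes outside $\lambda$ in row $i$ and in column $j$ are
\[
x_i=\lambda_i-\theta(i-1),\qquad y_j=j-1-\theta\lambda'_j.
\]
Adding a box of content $c$ moves one $x_i$ from $c$ to $c+1$, and one $y_j$ from $c$ to $c-\theta$. By induction on $|\lambda|$, the intervals $(x_i-\theta,x_i]$ and $(y_j,y_j+1]$ form a partition of $\R$. Let $E(\lambda)=\bigcup_i(x_i-\theta,x_i]$, and let $\Delta$ be the symmetric difference of $E(\lambda)$ and $(-\infty,0]$. The same induction turns (\ref{cauchy}) into
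\begin{equation}\label{krein}
\sum_bT_\lambda(b)\frac u{u-c(b)}=\exp\int_\Delta\frac{\sgn x}{u-x}\,dx,\qquad u\notin\R.
\end{equation}
Put $f(x)=(1+x)^{-1/2}$ for $x\ge0$ and $f(x)=0$ for $x<0$, and define
\[
Y(\lambda)=\sum_if(x_i)+\sum_jf(-y_j),\qquad V(\lambda)=\sum_bT_\lambda(b)\,|c(b)|^{1/2}.
\]

\begin{lem}\label{lemYV}
For every diagram, $Y\le C(1+V)$.
\end{lem}

\begin{proof}
For $v>0$, set
\[
J(v)=\int_\Delta\frac{|x|\,dx}{x^2+v^2},\qquad Q(v)=\sum_bT_\lambda(b)\frac{c(b)^2}{c(b)^2+v^2}.
\]
At $u=\mathrm iv$, the right side of (\ref{krein}) has modulus $e^{-J(v)}$, and the left side has real part $1-Q(v)$. Hence $e^{-J}\ge1-Q$. Since $Q(v)\le Vv^{-1/2}$, we have $Q(v)\le1/2$ for $v\ge v_0:=4(1+V)^2$, and so $J(v)\le2Q(v)$ in this range. By scaling,
\[
\int_{v_0}^\infty J(v)v^{-1/2}\,dv\le2\int_0^\infty Q(v)v^{-1/2}\,dv=CV.
\]
On the left, keep only $|x|\ge v_0$ and $|x|\le v\le2|x|$. This shows that the integral of $|x|^{-1/2}$ over $\Delta\cap\{|x|\ge v_0\}$ is at most $CV$. Its integral over $[-v_0,v_0]$ is $8(1+V)$. Therefore
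\[
\int_\Delta|x|^{-1/2}\,dx\le C(1+V).
\]
If $x_i\ge\theta$, the interval $(x_i-\theta,x_i]$ lies in $\Delta$ and contributes at least $\theta f(x_i)$ to this integral. If $y_j\le-1$, the interval $(y_j,y_j+1]$ contributes at least $f(-y_j)$. At most two other terms of $Y$ are non-zero.
\end{proof}

\begin{prop}\label{propexp}
For every $a>0$ there is a constant $C_a$ such that, for all $\mu$ and $t\ge0$,
\[
\E_\mu\,e^{aY(\lambda(t))}\le C_a+e^{aY(\mu)}.
\]
\end{prop}

\begin{proof}
Adding a box of content $c$ changes $Y$ by
\[
\eta(c)=f(c+1)-f(c)+f(\theta-c)-f(-c).
\]
We have $\eta\le2$ everywhere, and $\eta(c)\le-\delta|c|^{-3/2}$ for $|c|>1+\theta$. Hence
\[
\theta^{-1}\rho(c)\big(e^{a\eta(c)}-1\big)\le C_a-\delta_a|c|^{1/2},\qquad c\in\GG.
\]
Averaging against $T_\lambda$ and using Lemma \ref{lemYV}, we obtain, with changing constants,
\[
\mathcal Le^{aY}\le(C_a-\delta_aV)e^{aY}\le(C_a-\delta_aY)e^{aY}\le C_a-e^{aY}.
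\]
Apply Dynkin's formula to $e^te^{aY(\lambda(t))}$, stopped when the size reaches $n$. Letting $n\to\infty$, Fatou's lemma gives $e^t\,\E_\mu e^{aY(\lambda(t))}\le e^{aY(\mu)}+C_a(e^t-1)$.
\end{proof}

\subsection{Coboundaries and coupling}

\begin{defi}
A \emph{coboundary} is a function on $\GG$ of the form
\[
g(c)=\varphi(c+1)-\varphi(c)+\psi(c-\theta)-\psi(c),
\]
where $\varphi$ and $\psi$ are real, continuous and $O(1/|c|)$ at infinity, $\varphi$ vanishes near $-\infty$, and $\psi$ vanishes near $+\infty$.
\end{defi}

We fix a coboundary $g$ for the rest of the section, and allow constants to depend on $\varphi,\psi$. Let $U(\lambda)=\sum_i\varphi(x_i)+\sum_j\psi(y_j)$, which is a finite sum. Telescoping along rows and columns gives
\[
\Psi(\lambda):=\prod_{b\in\lambda}e^{g(c(b))}=e^{U(\lambda)-U(\varnothing)}.
\]
Since $|U|\le C(1+Y)$, Proposition \ref{propexp} bounds every positive and negative moment of $\Psi(\lambda(t))$. The bounds are uniform in $t$ and over initial diagrams with bounded $Y$.

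The functional $U$ is almost local. For $R$ larger than a constant, if $\lambda\subset\nu$ and no box of $\nu\setminus\lambda$ has content in $[-R,R]$, then
\begin{equation}\label{local}
|U(\lambda)-U(\nu)|\le CR^{-1/2}\big(Y(\lambda)+Y(\nu)\big).
\end{equation}
Indeed, if $x_i(\lambda)\ne x_i(\nu)$, then both numbers are less than $1-R$, where $\varphi$ vanishes, or both are greater than $R$, where $|\varphi|\le CR^{-1/2}f$. Columns are treated in the same way.

Write $h_\mu(t)=\E_\mu\Psi(\lambda(t))$. For a set $B$ of boxes, write $S(B)=\sum_{b\in B}1/\rho(c(b))$.

\begin{lem}\label{lemcoupling}
Let $\mu\subset\nu$, with $Y(\mu),Y(\nu)\le A$. Then $h_\nu(t)-h_\mu(t)\to0$ as $t\to\infty$. Moreover,
\begin{equation}\label{holder}
\sup_{t\ge0}|h_\nu(t)-h_\mu(t)|\le C_A\,S(\nu\setminus\mu)^{1/6}.
\end{equation}
\end{lem}

\begin{proof}
Run processes $\mu(t)$ and $\nu(t)$ from $\mu$ and $\nu$ under the basic coupling (see \cite{liggett}). A box addable to both diagrams is added to both at the smaller rate. It is added to $\nu(t)$ alone at the difference of the rates, which is non-negative by Lemma \ref{lemattr}. A box addable to only one diagram is added to that diagram at its usual rate. A box addable only to $\mu(t)$ already belongs to $\nu(t)$, so the inclusion is preserved.

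By (\ref{moments}), $\mathcal LS=1/\theta$ is constant. Therefore
\[
D(t)=S(\nu(t)\setminus\mu(t))=S(\nu(t))-S(\mu(t))
\]
is a non-negative martingale. Let $B_{R,t}$ be the event that $\nu(t)\setminus\mu(t)$ contains a box with content in $[-R,R]$. By (\ref{local}), the moment bounds and the Cauchy--Schwarz inequality,
\begin{equation}\label{diffh}
|h_\nu(t)-h_\mu(t)|\le C_A\big(R^{-1/2}+\P(B_{R,t})^{1/2}\big).
\end{equation}
Markov's inequality gives $\P(B_{R,t})\le CR^2D(0)$. The choice $R=D(0)^{-1/3}$ proves (\ref{holder}) when $D(0)$ is small. Otherwise (\ref{holder}) follows from the boundedness of $h_\mu$ and $h_\nu$.

Now fix $R$. Each time a box with content in $[-R,R]$ is added to only one diagram, $D$ jumps by an amount bounded away from zero. As $D$ converges almost surely, this happens finitely many times. So only finitely many such boxes ever belong to $\nu(t)\setminus\mu(t)$, and each of them is eventually added to $\mu(t)$. Hence $\P(B_{R,t})\to0$. Let $t\to\infty$ and then $R\to\infty$ in (\ref{diffh}).
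\end{proof}

\begin{prop}\label{propmix}
Let $r=\rho e^g$. As $\xi\to1$, the law of $(1-\xi)|\lambda|$ under $M_{r,\xi}$ converges to that of $\gamma_\tau$, and for every $\mu\in\Y_m$
\begin{equation}\label{mixed}
(1-\xi)\,\E_{r,\xi}|\lambda|\to\tau,\qquad\E_{r,\xi}\,\Lambda(\lambda,\mu)\to M^{(m)}_{w,w'}(\mu).
\end{equation}
\end{prop}

\begin{proof}
Start the process from $\varnothing$. We claim that, if functions $F_t$ of the trajectory converge in $L^2$ to $F$, then
\begin{equation}\label{mixing}
\frac{\E_\varnothing\big[F_t\,\Psi(\lambda(t))\big]}{h_\varnothing(t)}\to\E_\varnothing F.
\end{equation}
The variables $\Psi(\lambda(t))$ are bounded in $L^2$, and $h_\varnothing(t)\ge1/\E_\varnothing[\Psi(\lambda(t))^{-1}]$ is bounded below. By approximation, we may thus assume that $F_t=F$ is bounded and depends only on the trajectory up to a time $t_0$.

The numerator is then $\E_\varnothing[F\,h_{\lambda(t_0)}(t-t_0)]$. The difference $h_{\lambda(t_0)}(t-t_0)-h_\varnothing(t-t_0)$ tends to $0$ almost surely by Lemma \ref{lemcoupling}. It is bounded in $L^2$ by Jensen's inequality, so it tends to $0$ in $L^1$. Hence the numerator is $h_\varnothing(t-t_0)\,\E_\varnothing F+o(1)$. Comparing with the case $F=1$ proves (\ref{mixing}).

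By (\ref{law}), $M_{r,\xi}$ is the law of $\lambda(t)$ biased by $\Psi$. The three assertions follow by taking for $F_t$ a bounded Lipschitz function of $e^{-t}|\lambda(t)|$, the variable $e^{-t}|\lambda(t)|$ itself, and the indicator that $\mu$ has been visited by time $t$.
\end{proof}

\subsection{The rational case}
When $\theta$ is rational, translations along the diagonal preserve contents. This makes the loss of memory uniform.

\begin{prop}\label{propconst}
If $\theta=p/q$, then $h_\varnothing(t)$ has a finite positive limit as $t\to\infty$.
\end{prop}

\begin{proof}
\textbf{Step 1.} Let $H_k$ be the set of boxes with $i\le kq$ or $j\le kp$. Let $\nu^{[k]}$ be the union of $H_k$ and of the translate of $\nu$ by $(kq,kp)$. We show that, if $\mu\subset\nu^{[k]}$ and $Y(\mu),Y(\nu)\le A$, then
\begin{equation}\label{holderk}
\sup_{t\ge0}|h_\nu(t)-h_\mu(t)|\le C_A\,S(\nu^{[k]}\setminus\mu)^{1/6},
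\end{equation}
with $C_A$ independent of $k$.

Let $\nu_N=\nu^{[k]}\cap[1,N]^2$. For large $N$, the set $E(\nu_N)$ is obtained from $E(\nu)$ by adding $(N-kp,N]$ and removing $(-\theta N,-\theta N+kp]$. By (\ref{krein}), $T_{\nu_N}(b+(kq,kp))\to T_\nu(b)$. Thus Lemma \ref{lemattr} remains valid for the infinite diagram $\nu^{[k]}$, equipped with the transition probabilities of $\nu$. The basic coupling then keeps $\mu(t)\subset\nu(t)^{[k]}$, and
\[
S(\nu(t)^{[k]}\setminus\mu(t))=S(H_k)+S(\nu(t))-S(\mu(t))
\]
is a finite non-negative martingale. The coordinates $x_i,y_j$ of $\nu^{[k]}$ are those of $\nu$, together with $kq$ coordinates $x_i=+\infty$ and $kp$ coordinates $y_j=-\infty$. With $\varphi(+\infty)=\psi(-\infty)=0$, the proof of (\ref{local}) is unchanged. So is the proof of (\ref{holder}), and (\ref{holderk}) follows.

\smallskip
\textbf{Step 2.} We show that $h_\mu(t)-h_\varnothing(t)\to0$ uniformly over all $\mu$ with $Y(\mu)\le A$. Fix an integer $K\ge1$. Let $d$ be the largest integer such that $\mu$ contains the rectangle with $dq$ rows and $dp$ columns, and put $k=\max(d-K,0)$. Delete the first $kq$ rows and $kp$ columns of $\mu$, and call the result $\nu$. Then
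\[
\nu^{[k]}=\mu\cup H_k,\qquad Y(\nu)\le Y(\mu),\qquad\nu\subset H_{K+1}.
\]
For $i\le kq$ we have $x_i(\mu)>K$. The boxes of row $i$ outside $\mu$ therefore contribute at most
\[
\frac C{1+x_i(\mu)}\le CK^{-1/2}f(x_i(\mu))
\]
to $S$. The columns $j\le kp$ satisfy the analogous bound. Hence $S(\nu^{[k]}\setminus\mu)\le CAK^{-1/2}$. Given $\varepsilon>0$, by (\ref{holderk}) we can choose $K$, independently of $\mu$, so that $\sup_t|h_\mu-h_\nu|\le\varepsilon$.

The function $Y$ is bounded on diagrams contained in $H_{K+1}$, and $S(H_{K+1}\setminus[1,N]^2)\to0$. By (\ref{holder}), we can choose $N$, again independently of $\mu$, so that $\sup_t|h_\nu-h_{\nu\cap[1,N]^2}|\le\varepsilon$. There are finitely many diagrams in $[1,N]^2$, and Lemma \ref{lemcoupling} compares each of them with $\varnothing$. This proves the uniform convergence.

\smallskip
\textbf{Final step.} By the Markov property and the Cauchy--Schwarz inequality,
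\[
|h_\varnothing(t+t_0)-h_\varnothing(t)|\le\sup_{Y(\mu)\le A}|h_\mu(t)-h_\varnothing(t)|+C\,\P_\varnothing\big(Y(\lambda(t_0))>A\big)^{1/2}.
\]
By Proposition \ref{propexp}, the last term tends to $0$ as $A\to\infty$, uniformly in $t_0$. So $h_\varnothing$ satisfies the Cauchy criterion. We have already seen that it is bounded below.
\end{proof}

\section{Universality of the $z$-measures}\label{sec4}

\subsection{Main result}

\begin{thm}\label{thmuniv}
Let $\theta>0$, and let $r$ be a weight with renormalized parameters $(w,w')$. Assume that $\tau=ww'/\theta$ is not zero.
\begin{enumerate}
\item For every $m$ and every $\mu\in\Y_m$,
\[
\lim_{n\to\infty}\sum_{\lambda\in\Y_n}M^{(n)}_r(\lambda)\,\Lambda(\lambda,\mu)=M^{(m)}_{w,w'}(\mu).
\]
The images of $M^{(n)}_r$ in $\Omega$ converge weakly to the boundary $z$-measure with parameters $(w,w')$.
\item One has $Z_r^{(n)}=n^{\tau-1}L(n)$, where $L$ is slowly varying. If $\theta$ is rational, $L(n)$ has a finite positive limit.
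\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thmuniv}}
The following lemma explains the equation $I(ww')=0$: the integral over $\GG$ is the only obstruction to approximation by coboundaries. Its proof is given at the end of the section.

\begin{lem}\label{lemcob}
Let $g:\GG\to\R$ be continuous, with $g(c)=O(c^{-2})$ and $\int_\GG g\,dc=0$. For every $\varepsilon>0$ there is a coboundary $\tilde g$ such that $|g(c)-\tilde g(c)|\le\varepsilon/(1+c^2)$ on $\GG$. If $\theta$ is rational, $g$ is itself a coboundary.
\end{lem}

Put $\kappa=ww'>0$. Steps 1 to 3 prove that (\ref{mixed}) holds for the weight $r$. The final step passes to fixed size.

\medskip
\noindent\textbf{Step 1.} Let $\kappa_+>\kappa$, so that $I(\kappa_+)>0$. Let $\zeta(c)$ be the multiple of $(1+c^2)^{-1}$ with integral $1$ over $\GG$. The function
\[
\log(r/\rho_{\kappa_+})+I(\kappa_+)\,\zeta
\]
satisfies the assumptions of Lemma \ref{lemcob}. Choose a coboundary $g_+$ which differs from it by at most $I(\kappa_+)\zeta$. Then $r_+:=\rho_{\kappa_+}e^{g_+}\ge r$. Lemma \ref{lemfkg} and Proposition \ref{propmix} give
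\[
\limsup_{\xi\to1}\,(1-\xi)\,\E_{r,\xi}|\lambda|\le\kappa_+/\theta.
\]
If $\kappa>\kappa_0$, the same construction with $\kappa_0<\kappa_-<\kappa$ produces $\rho_{\kappa_-}e^{g_-}\le r$, and the lower limit is at least $\kappa_-/\theta$. This proves the first limit in (\ref{mixed}) when $\kappa>\kappa_0$.

\medskip
\noindent\textbf{Step 2.} We prove the lower bound when $\kappa=\kappa_0$. In this case $\theta$ is irrational, $\kappa=\sigma^2/4$ and $\sigma\ne0$. We compare with a degenerate $z$-measure supported on a fat hook; such measures appear in \cite[Proposition 1.4]{boscaling}.

Let $0<2\varepsilon<\min(1,\theta,|\sigma|)$, and consider the boxes with $|c(b)+\sigma/2|<\varepsilon$. Such boxes exist, since the contents are dense. Two distinct boxes with $i\le i'$ and $j\ge j'$ have contents differing by at least $\min(1,\theta)$. The boxes under consideration therefore form a chain, increasing in both coordinates. Let $b_0=(i_0,j_0)$ be the first one, and put
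\[
H=\{(i,j):\ i<i_0\text{ or }j<j_0\},\qquad\kappa_-=\kappa-(c(b_0)+\sigma/2)^2>\kappa-\varepsilon^2>0.
\]
The polynomial $\rho_-=\rho_{\kappa_-}$ vanishes at $c(b_0)$ and is positive at the content of every box of $H$.

A box addable to a diagram contained in $H$ either belongs to $H$ or equals $b_0$. Hence the growth process associated with $\rho_-$ and started from $\varnothing$ is well defined and stays in $H$. The arguments of subsection \ref{secgrowth} show that $\lambda(t)$ increases to $H$, and that $e^{-t}|\lambda(t)|$ converges in $L^2$ to a variable with mean $\kappa_-/\theta$. They also show that the law of $\lambda(t)$ is proportional to $\xi^{|\lambda|}W(\lambda)\rho_-[\lambda]$ on diagrams contained in $H$.

The set $H$ is a finite union of rows and columns, and $\log(r/\rho_-)=O(c^{-2})$. So this logarithm is absolutely summable over the boxes of $H$. The ratio $r[\lambda(t)]/\rho_-[\lambda(t)]$ is thus bounded and converges almost surely to a positive constant. It follows that
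\[
(1-\xi)\,\E_{r,\xi}\big[\,|\lambda|\ \big|\ \lambda\subset H\big]\to\kappa_-/\theta.
\]
By Lemma \ref{lemfkg} with $r_1=r\mathbf 1_H$ and $r_2=r$, the unconditional expectation is at least the conditional one. Letting $\varepsilon\to0$ completes the proof of the first limit in (\ref{mixed}).

\medskip
\noindent\textbf{Step 3.} Fix $\mu\in\Y_m$ and $\varepsilon>0$. If $\lambda\subset\nu$, each coordinate of $\omega(\lambda)$ differs from that of $\omega(\nu)$ by at most $2(|\nu|-|\lambda|)/|\nu|$. By Proposition \ref{propkoo}, there are $\delta>0$ and $n_0$ such that
\[
|\Lambda(\lambda,\mu)-\Lambda(\nu,\mu)|\le\varepsilon\quad\text{whenever}\quad\lambda\subset\nu,\quad|\nu|\ge n_0,\quad|\nu|-|\lambda|\le\delta|\nu|.
\]
Take $r_+$ from Step 1, put $\tau_+=\kappa_+/\theta$, and couple $\lambda\subset\nu$ with laws $M_{r,\xi}$ and $M_{r_+,\xi}$. We know that $(1-\xi)\E(|\nu|-|\lambda|)\to\tau_+-\tau$, and that $(1-\xi)|\nu|$ converges in law to $\gamma_{\tau_+}$. For every $a>0$, Markov's inequality and Proposition \ref{propmix} give
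\[
\limsup_{\xi\to1}\Big|\E_{r,\xi}\Lambda(\lambda,\mu)-M^{(m)}_{\rho_{\kappa_+}}(\mu)\Big|\le\varepsilon+\P(\gamma_{\tau_+}\le a)+\frac{\tau_+-\tau}{\delta a}.
\]
Since $\tau>0$, formula (\ref{Zrho}) shows that $M^{(m)}_{\rho_{\kappa_+}}(\mu)\to M^{(m)}_{w,w'}(\mu)$ as $\kappa_+\downarrow\kappa$. Let $\kappa_+\downarrow\kappa$, then $a\to0$, then $\varepsilon\to0$. This proves the second limit in (\ref{mixed}).

\medskip
\noindent\textbf{Final step.} With $\xi=1-e^{-t}$, the derivative of $\log Z_r(\xi)$ in $t$ is $\xi^{-1}(1-\xi)\E_{r,\xi}|\lambda|$, which tends to $\tau$. Hence
\[
Z_r(\xi)=(1-\xi)^{-\tau}L_0\Big(\frac1{1-\xi}\Big),
\]
with $L_0$ slowly varying. Put $a_n=\sum_{\lambda\in\Y_n}W(\lambda)r[\lambda]\Lambda(\lambda,\mu)$. Then
\[
\sum_na_n\xi^n=\big(M^{(m)}_{w,w'}(\mu)+o(1)\big)Z_r(\xi).
\]
Karamata's Tauberian theorem \cite[Theorem 1.7.1]{bgt}, which also allows a zero limit, yields
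\begin{equation}\label{karamata}
\sum_{j\le n}a_j=\big(M^{(m)}_{w,w'}(\mu)+o(1)\big)\frac{n^\tau L_0(n)}{\Gamma(\tau+1)}.
\end{equation}
For $n\ge m$, relation (\ref{updown}) gives
\[
a_{n+1}=\sum_{\lambda\in\Y_n}W(\lambda)r[\lambda]\Lambda(\lambda,\mu)\,\frac{\sum_bT_\lambda(b)\,r(c(b))}{\theta(n+1)}.
\]
By (\ref{moments}), the inner sum is $\theta n+O(1)$, uniformly in $\lambda$. Thus $a_{n+1}/a_n=1+O(1/n)$, and
\[
\sum_{n<j\le(1+\varepsilon)n}a_j=\varepsilon n\,a_n\big(1+O(\varepsilon)+o(1)\big).
\]
Compare this with (\ref{karamata}), and let $n\to\infty$ and then $\varepsilon\to0$. We obtain
\begin{equation}\label{coeff}
a_n=\big(M^{(m)}_{w,w'}(\mu)+o(1)\big)\frac{n^{\tau-1}L_0(n)}{\Gamma(\tau)}.
\end{equation}
For $\mu=\varnothing$ we have $a_n=Z_r^{(n)}$, which gives the first assertion of (2). Dividing (\ref{coeff}) by this special case proves the limit in (1). The convergence on $\Omega$ then follows from Proposition \ref{propkoo}.

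If $\theta$ is rational, then $I(\kappa)=0$, and $\log(r/\rho_\kappa)$ is a coboundary by Lemma \ref{lemcob}. By (\ref{Zrho}) and (\ref{law}), $L_0(e^t)=h_\varnothing(t)$, so Proposition \ref{propconst} completes the proof. \qed

\begin{proof}[Proof of Lemma \ref{lemcob}]
Let $\chi$ be a continuous function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The coboundary defined by
\[
\varphi(c)=-\chi(c)\sum_{l\ge0}g(c+l),\qquad\psi(c)=-\chi(-c)\sum_{l\ge0}g(c-l\theta)
\]
agrees with $g$ for large $|c|$. Its integral is zero, by translation invariance of $dc$ and because $\varphi,\psi$ tend to zero at infinity. Subtracting it, we may assume that $g$ has compact support.

If $\theta$ is rational, $g$ is then a linear combination of differences $\mathbf 1_{\{a\}}-\mathbf 1_{\{a'\}}$. Since $1$ and $\theta$ generate $\GG$, each such difference is a sum of differences with $a-a'\in\{\pm1,\pm\theta\}$. These are coboundaries.

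If $\theta$ is irrational, consider the Banach space of continuous functions $h$ such that $(1+c^2)h(c)\to0$ at infinity, with norm $\sup(1+c^2)|h(c)|$. A continuous linear functional on this space is a signed Radon measure. Suppose that it annihilates all coboundaries with compactly supported $\varphi,\psi$. Then it is invariant under the dense group $\Z+\theta\Z$, and hence under all translations. It is thus a multiple of the Lebesgue measure, and it annihilates $g$. By the Hahn--Banach theorem, $g$ lies in the closure of these coboundaries.
\end{proof}

\section{Christoffel deformations and the Gamma process}\label{sec5}

\subsection{Christoffel deformations of the $z$-measures}

\begin{thm}\label{thmchristoffel}
Let $\theta>0$ and let $(z,z')$ be non-degenerate. Let $u_1,\dots,u_k\in\C\setminus\GG$, and let $s_1,\dots,s_k\in\R$ have sum $s$. Put $(w,w')=(z+s,z'+s)$ if $\theta$ is irrational. If $\theta=p/q$, let $(w,w')$ be the unique non-degenerate solution of (\ref{flow}).

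Then, for every $m$, the projection $\widetilde M^{(n)}\Lambda$ to $\Y_m$ converges to $M^{(m)}_{w,w'}$. The images of $\widetilde M^{(n)}$ in $\Omega$ converge to the boundary $z$-measure with parameters $(w,w')$. Moreover,
\[
\sum_{\lambda\in\Y_n}\prod_{l=1}^k|\Phi_\lambda(u_l)|^{2s_l}\,M^{(n)}_{z,z'}(\lambda)=n^{(ww'-zz')/\theta}L(n),
\]
where $L$ is slowly varying, and has a finite positive limit if $\theta$ is rational.
\end{thm}

\begin{proof}
By (\ref{defPhi}), $\widetilde M^{(n)}=M^{(n)}_r$ with
\begin{equation}\label{rchris}
r(c)=(c+z)(c+z')\prod_{l=1}^k\left|\frac{c+1-u_l}{c-u_l}\right|^{2s_l}.
\end{equation}
This is a weight with $\sigma=z+z'+2s$. For $u\notin\GG$ and integers $R\to\infty$,
\[
\int_{\GG\cap[-R,R]}\log\left|\frac{c+1-u}{c-u}\right|dc=\int_{\GG\cap(R,R+1]}\log|c-u|\,dc-\int_{\GG\cap[-R,1-R)}\log|c-u|\,dc\to0.
\]
So the right sides of (\ref{paramrat}) and (\ref{paramirr}) are the same for $r$ and for $(c+z)(c+z')$. The latter weight has renormalized parameters $(z,z')$. Therefore those of $r$ are the stated $(w,w')$. They are non-degenerate, since $z\notin\R$ when $\theta$ is irrational, and so $ww'>0$. The moment in the statement is the ratio of the normalizing constants of the two weights. Theorem \ref{thmuniv} and (\ref{Zrho}) give all the assertions.
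\end{proof}

\begin{rem}
For $\theta=p/q$ and $\sigma=z+z'+2s$, solving (\ref{flow}) gives
\[
ww'=\frac{\sigma^2}4-\frac1{(2\pi q)^2}\arccos^2\big(\cos(\pi q\sigma)+2\sin(\pi qz)\sin(\pi qz')\big),
\]
where $\arccos^2x=-\operatorname{arcosh}^2x$ for $x>1$. Formula (\ref{example}) is a special case. Now fix $s$ and a non-real $z$, with $z'=\bar z$. The exponent $(ww'-zz')/\theta$ is then a discontinuous function of $\theta$ at every $p/q$ such that $\sin^2(\pi q(\operatorname{Re}z+s))\ne\sin^2(\pi q\operatorname{Re}z)$.
\end{rem}

\begin{rem}\label{remcoh}
If the measures $\widetilde M^{(n)}$ are coherent, Theorem \ref{thmchristoffel} shows that they equal $M^{(n)}_{w,w'}$ for all $n$. Comparing hook diagrams of equal size, we find that $r(c)/((c+w)(c+w'))$ is constant on the positive integers, and hence equal to $1$ there.

Suppose that $k\ge1$, that $z\notin\R$, that the $u_l$ are real and that the $s_l$ are positive. The ratio above is analytic in $1/c$ near $c=+\infty$, so it equals $1$ for all real $c>\max_lu_l$. This is impossible, because (\ref{rchris}) is unbounded as $c\downarrow\max_lu_l$. These deformations are therefore never coherent.
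\end{rem}

\subsection{Deformations of the Gamma process}\label{secgamma}
Let $\theta=1$ and $\Z'=\Z+1/2$. Let $X(\lambda)$ be the symmetric difference of $\{\lambda_i-i+1/2\}_{i\ge1}$ and the negative half of $\Z'$. For a non-degenerate pair $(w,w')$ and $\rho(c)=(c+w)(c+w')$, the law of $X(\lambda)$ under $M_{\rho,\xi}$ converges as $\xi\to1$, in the product topology \cite{bogamma}. The limit $\P_{w,w'}$ is the Gamma process, with particles and holes exchanged on the negative half-line. Olshanski \cite[subsection 0.4, Claims 1 and 3]{olshanski} proved that $\sum_{x\in X}|x|^{-1}<\infty$ almost surely under $\P_{w,w'}$, and that
\begin{equation}\label{olsh}
\lim_{\xi\to1}\E_{\rho,\xi}\prod_{x\in X(\lambda)}F(x)=\int\prod_{x\in X}F(x)\,d\P_{w,w'}(X)
\end{equation}
whenever $F(x)=1+O(1/|x|)$, the product being integrable.

\begin{thm}\label{thmgamma}
Let $\theta=1$, and let $r$ be a weight with renormalized parameters $(w,w')$. For $x\in\Z'$ and $X\subset\Z'$, put
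\[
a(x)=\prod_{c\in\Z,\ c>x}\frac{(c+w)(c+w')}{r(c)},\qquad\Psi_r(X)=\prod_{x\in X}a(x)^{\sgn x},\qquad C_r=\int\Psi_r\,d\P_{w,w'}.
\]
Then $0<C_r<\infty$ and $Z_r^{(n)}\sim C_r\,n^{ww'-1}/\Gamma(ww')$. The law of $X(\lambda)$ under $M_r^{(n)}$ converges weakly to $C_r^{-1}\Psi_r\,\P_{w,w'}$. For the Christoffel deformation (\ref{rchris}),
\begin{equation}\label{achris}
a(x)=\frac{\Gamma(x+z+\frac12)\,\Gamma(x+z'+\frac12)}{\Gamma(x+w+\frac12)\,\Gamma(x+w'+\frac12)}\prod_{l=1}^k\big|x+\tfrac12-u_l\big|^{2s_l}.
\end{equation}
\end{thm}

\begin{proof}
Since $I(ww')=0$, the product of $\rho/r$ over $\Z$ is $1$. Hence $a(x)=1+O(1/|x|)$ at both ends of $\Z'$, and $0<C_r<\infty$. We also have
\begin{equation}\label{ratioa}
r(c)=\rho(c)\,\frac{a(c+1/2)}{a(c-1/2)}.
\end{equation}
Each diagonal hook of $\lambda$ contributes two points $x'<0<x$ to $X(\lambda)$, and its contents are the integers between them. Telescoping (\ref{ratioa}) gives $r[\lambda]=\rho[\lambda]\,\Psi_r(X(\lambda))$. By (\ref{olsh}), $(1-\xi)^{ww'}Z_r(\xi)\to C_r$. Formula (\ref{coeff}) then gives the asymptotics of $Z_r^{(n)}$.

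Let $F$ be a positive function on $\Z'$, equal to $1$ outside a finite set. Replace $a(x)$ by $a(x)F(x)^{\sgn x}$ in (\ref{ratioa}). This defines a weight $r_F$ with the same renormalized parameters. Therefore
\[
\sum_{\lambda\in\Y_n}M_r^{(n)}(\lambda)\prod_{x\in X(\lambda)}F(x)=\frac{Z^{(n)}_{r_F}}{Z^{(n)}_r}\to\frac1{C_r}\int\Psi_r(X)\prod_{x\in X}F(x)\,d\P_{w,w'}(X).
\]
These products span the functions depending on finitely many sites, so the weak convergence follows. Finally, the right side of (\ref{achris}) satisfies (\ref{ratioa}) and tends to $1$ as $x\to+\infty$, by Stirling's formula. It is thus equal to $a$.
\end{proof}

\begin{rem}
For $k=1$ and $s=1$, we have $(w,w')=(z+1,z'+1)$, and (\ref{achris}) becomes
\[
a(x)=\frac{(x+\frac12-u)^2}{(x+z+\frac12)(x+z'+\frac12)}.
\]
When $u-\frac12$ is a point of $\Z'$, this is the function which gives the density of the reduced Palm measure in \cite[(1.7)]{bufetovolshanski}.
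\end{rem}

\end{document}
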